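\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\mele}{\textsc{mele}}

\begin{document}

\title{\Large Semiparametric generalized linear models for time-series data\\
when only the conditional mean is correct}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-Gaussian time series rarely come with a known conditional distribution. The semiparametric generalized linear model of Fung and Huang estimates the exponential family from the data, but still assumes that there is one. We remove this assumption. Suppose the series is stationary and ergodic, $E|Y|\log(1+|Y|)<\infty$, and the conditional mean is correctly specified and does not involve the unknown distribution. Under stability, overlap, continuity and identifiability conditions, the maximum empirical likelihood estimator is then strongly consistent. Responses and means may be unbounded. The fitted family converges to the unique exponential family that reproduces the marginal distribution of the data. For bounded smooth means, with further moment and design conditions if the responses are unbounded, the estimator is asymptotically normal and the likelihood ratio statistic tends to an estimable multiple of $\chi^2_1$. We also show that every nondegenerate distribution with finite mean is the stationary law of an exponential-family autoregression with any given nonnegative coefficients of sum less than one.
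\end{abstract}

\section{Introduction}

Choosing a conditional distribution is often the hardest step in modelling a series of disease counts or event times. For the monthly polio counts of \citet{Zeger1988}, for instance, \citet{FH2016} found that neither the Poisson nor the negative-binomial distribution fits well. Following \citet{RG2009}, they proposed the model
\begin{equation}\label{eq:glm}
Y_t\mid\F_{t-1}\sim \mbox{ExpFam}\{\mu_t(\beta)\},
\end{equation}
in which the exponential family is itself unknown. Here $\F_{t-1}$ contains past responses and past and current covariates, and $\beta\in\R^q$ collects the regression and dependence parameters of the conditional mean. The family and $\beta$ are fitted together by a maximum empirical likelihood estimator (\mele).

The purpose of this method is robustness, yet (\ref{eq:glm}) remains a strong assumption. It says that the conditional distribution depends on the past only through its mean, and that any two conditional densities have a log-ratio that is linear in $y$. The theory for the \mele\ assumes this, both for independent data \citep{Huang2014,HR2017} and for time series, where Theorem 1 of \citet{FH2016} also requires bounded responses and uniform ergodicity. This paper assumes instead that
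\begin{equation}\label{eq:mean}
E(Y_t\mid\F_{t-1})=\mu_t(\beta^*)\quad\mbox{for some }\beta^* .
\end{equation}
The following are typical of the settings we have in mind.

\begin{example}[Count autoregression]\label{ex:count}
The counts $Y_t\in\{0,1,2,\ldots\}$ have conditional mean
\[
\mu_t=d+a\mu_{t-1}+bY_{t-1}\quad(d>0),\qquad\mbox{or}\qquad
\log\mu_t=d+a\log\mu_{t-1}+b\log(1+Y_{t-1}),
\]
with $a\ge0$, $b>0$ and $a+b<1$. Their dispersion and zero-inflation may change with the past in an unknown way.
\end{example}

\begin{example}[Heavy-tailed durations]
The mean is $\exp(x_t^T\beta)$, where $x_t$ is bounded and may include bounded functions of past responses. The errors are multiplicative, with lognormal or Pareto tails, so the response has no exponential moment.
\end{example}

For a \emph{fixed} exponential family, it is classical that (\ref{eq:mean}) suffices for consistency of maximum likelihood, up to regularity conditions \citep{GMT1984,AF2016}. This is a main reason for the popularity of Poisson regression. It is natural to ask whether the protection is lost when the family is estimated. The classical argument does not answer this. The \mele\ fits one weight per observation, a single observation can gain as much as $\log n$ in log-likelihood, and the fitted variance function has no lower bound in advance. Moreover, when (\ref{eq:glm}) fails there is no true family for the fit to approach.

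Our main result, Theorem \ref{thm:cons}, shows that the protection is retained. It applies to stationary ergodic series with slightly more than a first moment, under stability, overlap, continuity and identifiability conditions. It also identifies the limit of the fitted family. Theorem \ref{thm:clt} gives the limit distributions of the estimator and of the likelihood ratio statistic for bounded smooth means, under extra moment and design conditions when the responses are unbounded. The $\chi^2$ calibration suggested by \citet{FH2016} turns out not to be robust, but a scalar correction repairs it. Theorem \ref{thm:marg} shows that model (\ref{eq:glm}) with a stable nonnegative linear autoregressive mean can have any nondegenerate stationary distribution with finite mean. Throughout, $\mu_t(\beta)$ is not allowed to depend on the unknown family.

These results rest on a connection with optimal transport. At $\beta^*$, the population version of the empirical likelihood is the dual of the martingale Schr\"odinger bridge problem, studied by \citet{HL2019}, \citet{NW2024} and \citet{BBBL2026}. That work concerns two given distributions. The main task here is to control the likelihood uniformly over all families and all incorrect values of $\beta$, for dependent and unbounded data.

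\section{Semiparametric GLMs and their stationary distributions}

A distribution $F$ generates the family of all probability distributions $\exp(b+\theta y)F(dy)$. We write $F_x$ for the member with mean $x$. Boundary values of $\theta$ are allowed, and the family need not be steep; see Appendix \ref{app:space}.

Let $\pi$ be a nondegenerate distribution with mean $m$, and let $U=(y_-,y_+)$ be the interior of the convex hull of its support. We think of $\pi$ as the law of $Y_t$ and of a second distribution $\nu$ as the law of its conditional mean. A family \emph{matches} $(\nu,\pi)$ if it has a member with mean $x$ for $\nu$-almost every $x$, and
\[
\int F_x\,\nu(dx)=\pi .
\]
We consider distributions $\nu$ with mean $m$ for which $\nu(U)=1$ and, for some $\rho<1$,
\begin{equation}\label{eq:S}
\begin{aligned}
\int(x-u)_+\,\nu(dx)&\le\rho\int(y-u)_+\,\pi(dy)\qquad(u\ge m),\\
\int(u-x)_+\,\nu(dx)&\le\rho\int(u-y)_+\,\pi(dy)\qquad(u\le m).
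\end{aligned}
\end{equation}
We refer to these requirements together as (\ref{eq:S}).

\begin{proposition}\label{prop:match}
Under (\ref{eq:S}), exactly one exponential family $\{F_x^*\}$ matches $(\nu,\pi)$. The law $\nu(dx)F^*_x(dy)$ minimizes mutual information among pairs $(X,Y)$ with $X\sim\nu$, $Y\sim\pi$ and $E(Y\mid X)=X$.
\end{proposition}

This minimizer is the martingale Schr\"odinger bridge, and its exponential form is due to \citet[Theorem 2.4 and Remark 2.6]{NW2024}. Their theorem requires $\nu$ to have bounded support, which fails in Example \ref{ex:count}. We therefore include a short proof of the version we need. All proofs are in the Appendix.

Remark 1 of \citet{FH2016} points out that $F$ differs from the stationary distribution of the process. The next theorem shows that the latter can be chosen freely.

\begin{theorem}[Arbitrary stationary distributions]\label{thm:marg}
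Let $\pi$ be nondegenerate with finite mean $m$, and let $a_j\ge0$ with $\sum_{j\ge1}a_j<1$. There are a distribution $F$ and a stationary ergodic process with $Y_t\sim\pi$ such that
\[
Y_t\mid Y_{t-1},Y_{t-2},\ldots\sim F_{\mu_t},\qquad
\mu_t=E(Y_t\mid Y_{t-1},Y_{t-2},\ldots)=m+\sum_{j\ge1}a_j(Y_{t-j}-m).
\]
The same holds for coefficients of either sign if $\sum_j(a_j^++a_j^-/c)<1$, where $c\in(0,1]$ is such that $m-c(Y-m)$ is smaller than $Y\sim\pi$ in convex order.
\end{theorem}

Many constructions of time series with a given marginal are known, based for example on mixtures, latent variables or copulas \citep{JL1978,PCW2002,Jia2023}. Theorem \ref{thm:marg} achieves this within (\ref{eq:glm}), at every order. For instance, the linear model of Example \ref{ex:count} can be given an exactly Poisson marginal, or one with a power tail.

\begin{remark}
At first order $\nu$ is determined by $\pi$, so the family is unique. By Jensen's inequality, \emph{any} stationary process with marginal $\pi$ and conditional mean $m+a_1(Y_{t-1}-m)$ has $m+a_1(Y-m)$ smaller than $Y$ in convex order. The theorem therefore covers every attainable $a_1$, except possibly the two extreme values.
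\end{remark}

\section{Estimation via maximum empirical likelihood}

\subsection{Methodology}

Given $Y_1,\ldots,Y_n$ and positive weights $p_1,\ldots,p_n$ of sum one, the empirical log-likelihood is
\[
l(\beta,p)=\sum_{t=1}^n\{\log p_t+b_t+\theta_tY_t\},
\]
where $b_t$ and $\theta_t$ solve
\[
\sum_{j=1}^np_je^{b_t+\theta_tY_j}=1,\qquad \sum_{j=1}^nY_j\,p_je^{b_t+\theta_tY_j}=\mu_t(\beta).
\]
We set $l=-\infty$ unless every $\mu_t(\beta)$ lies strictly between the smallest and largest observations. The supremum of $l$ need not be attained, so we work with approximate maximizers $(\hat\beta,\hat p)$. Let $\hat F$ put mass $\hat p_t$ at $Y_t$. The fitted distribution with mean $x$ is $\hat F_x$, and $\hat V(x)$ denotes its variance.

\subsection{Consistency}

From now on $\mu_t=\mu_t(\beta^*)$, and $\pi$ and $\nu$ are the laws of $Y_t$ and $\mu_t$. Define $U^*=(u_-,u_+)$ by
\[
u_+=\begin{cases}y_+,&y_+<\infty,\\ \operatorname{ess\,sup}\mu_t,&y_+=\infty,\end{cases}
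\qquad
u_-=\begin{cases}y_-,&y_->-\infty,\\ \operatorname{ess\,inf}\mu_t,&y_-=-\infty.\end{cases}
\]
For bounded responses, and in Example \ref{ex:count}, we have $U^*=U$.

\begin{theorem}[Consistency]\label{thm:cons}
Suppose that the conditional mean is correct as in (\ref{eq:mean}), and that the series is stationary and ergodic with $E|Y_t|\log(1+|Y_t|)<\infty$. Assume the continuity, overlap, stability and identifiability conditions C1--C5 of Appendix \ref{app:cond}. Then (\ref{eq:S}) holds; let $F^*$ generate the matching family. Almost surely, every sequence with $l(\hat\beta,\hat p)\ge\sup l-o(n)$ satisfies:
\begin{itemize}
\item[(i)] $\hat\beta\to\beta^*$;
\item[(ii)] $\hat F_x\to F_x^*$ weakly and with all moments, locally uniformly in $x\in U^*$;
\item[(iii)] $n^{-1}\sum_{t=1}^n\hat F_{\mu_t(\hat\beta)}\to\pi$ weakly.
\end{itemize}
\end{theorem}

If (\ref{eq:glm}) holds, the true family matches $(\nu,\pi)$ and so is the limit in (ii). In general the limit depends on the process only through the two distributions $\nu$ and $\pi$.

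\begin{remark}
Part (iii) is marginal calibration in the sense of \citet{GBR2007}. It holds whether or not (\ref{eq:glm}) is true. Limiting agreement between observed and fitted marginal frequencies, such as the proportion of zeros, is therefore no evidence for the model.
\end{remark}

\begin{remark}\label{rem:sat}
Condition C5 is ordinary identifiability unless $\mu_t$ has an atom at $u_-$ or $u_+$, as in a two-group comparison of unbounded counts. Such cases are covered by the following variant. Assume (\ref{eq:mean}), C1--C3 and ordinary identifiability. Suppose that all $\mu_t(\beta)$ lie in one compact subset of $U$ and are uniformly Lipschitz in $\beta$, that $\var(Y_t\mid\F_{t-1})$ is bounded, and that $E|Y_t|^r<\infty$ for some $r>4$. If $l(\hat\beta,\hat p)\ge\sup l-o(1)$, then $\hat\beta\to\beta^*$ in probability.
\end{remark}

\section{Inference via the likelihood ratio test}

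\subsection{Methodology}

Let $V^*(x)$ be the variance of $F_x^*$, let $\dot\mu_t$ be the gradient of $\mu_t(\beta)$ at $\beta^*$, and put
\[
e_t=Y_t-\mu_t,\qquad
A=E\left\{\frac{\dot\mu_t\dot\mu_t^T}{V^*(\mu_t)}\right\},\qquad
\Sigma=E\left\{\frac{e_t^2\,\dot\mu_t\dot\mu_t^T}{V^*(\mu_t)^2}\right\}.
\]
Let $\hat A$ and $\hat\Sigma$ be the corresponding sample averages at $\hat\beta$ and $\hat V$. The statistic for testing the true value of the $k$th coefficient is
\[
LRT=2\Big\{\sup_{\beta,\,p}l(\beta,p)-\sup_{\beta_k=\beta_k^*,\;p}l(\beta,p)\Big\}.
\]

\begin{theorem}[Limit distributions]\label{thm:clt}
In addition to the conditions of Theorem \ref{thm:cons}, suppose that the mean function is bounded, smooth and of full rank near an interior point $\beta^*$ (C6). Suppose also that either the responses are bounded or the moment and design condition C7 holds. If $l(\hat\beta,\hat p)\ge\sup l-o(1)$, then
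\[
\sqrt n(\hat\beta-\beta^*)\to N(0,A^{-1}\Sigma A^{-1}),\qquad
LRT\to\tau\chi_1^2
\]
in distribution, where $\tau=(A^{-1}\Sigma A^{-1})_{kk}/(A^{-1})_{kk}$. Moreover $\hat A\to A$ and $\hat\Sigma\to\Sigma$ in probability.
\end{theorem}

Thus estimating the family costs nothing to first order, compared with using $F^*$ from the start, even when every exponential family is wrong. If $\var(Y_t\mid\F_{t-1})=V^*(\mu_t)$, as under (\ref{eq:glm}), then $\Sigma=A$ and $\tau=1$. Whenever $\tau>0$, dividing $LRT$ by the plug-in estimate of $\tau$ restores the $\chi_1^2$ limit. This is the usual correction for misspecified parametric likelihoods \citep{Kent1982}.

\subsection{An example}

The correction can be large. Take independent observations with $Y_t\in\{0,1,2\}$, a binary covariate with $P(x_t=1)=0.1$, and mean $\beta_1+\beta_2x_t$ with $\beta^*=(1,0)$. Let the conditional variance be $0.9$ if $x_t=1$ and $0.1$ if $x_t=0$. Then $F^*=\pi$ and $V^*(1)=0.18$. For the test of $\beta_2=0$ we obtain $\tau=0.82/0.18$. The uncorrected test at nominal level 5\% has limiting size about 36\%.

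\section{Discussion}

Under the conditions above, estimating the exponential family keeps the main guarantee of fixing it in advance: a correct mean gives a consistent estimator. In addition, the fit reproduces the marginal distribution of the series, and it recovers the conditional distributions if they do form an exponential family.

Several cases are not covered. Residuals scaled by the fitted variance function make the mean depend on $F$, so the corresponding \textsc{glarma} models in \citet{FH2016} are outside our setting. Feedback that grows exponentially in an unbounded past count generally violates C4. We treat stationary covariates and use the stationary version of $\mu_t(\beta)$, without start-up effects. For unbounded means we prove consistency but no limit distribution. Finally, Theorem \ref{thm:marg} does not assert uniqueness of the family beyond first order.

\appendix
\section{Appendix}

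We write $\pi f=\int f\,d\pi$, and $C$ denotes a constant that may change between occurrences.

\subsection{Parameter space for $F$}\label{app:space}

Let $F$ be a finite measure whose support has a convex hull with interior $U$. Its Cram\'er transform is
\[
I(y)=\sup_\theta\Big\{\theta y-\log\int e^{\theta z}F(dz)\Big\}.
\]
We use the following standard facts \citep[Chapter 9]{BN1978}. For $x\in U$ the supremum is attained at a unique $\theta(x)$, and $I$ is continuously differentiable on $U$ with $I'=\theta$. Put
\[
h(x,y)=I(x)+\theta(x)(y-x),\qquad F_x(dy)=e^{h(x,y)}F(dy).
\]
Then $F_x$ is the member of the family with mean $x$ if there is one, and otherwise it is the boundary member nearest to $x$. The family is stochastically increasing, so in Wasserstein distance
\begin{equation}\label{eq:W1}
W_1(F_x,F_{x'})\le|x-x'|.
\end{equation}
In the interior of the range of means, $\theta'=1/V$, where $V$ is the variance function. We \emph{normalize} $F$ by replacing it with $F_m$. This subtracts an affine function from $I$ and gives $I(m)=\theta(m)=0$.

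Limits of families may lose mass, so we need a slightly wider class. Call $(Q,I)$ \emph{admissible} if $Q$ is a measure on $\bar U$, $I$ is convex and continuously differentiable on $U$ with $I(m)=I'(m)=0$, and $Q_x=e^{h(x,\cdot)}Q$ has mass at most one for every $x\in U$. Here $\theta=I'$, $h$ is defined as above, and $I$ is extended to $\bar U$ by continuity. For $x\ge m$ we have $Q[x,\infty)\le e^{-I(x)}$, and similarly on the left. Hence $Q(I>z)\le2e^{-z}$, and
\begin{equation}\label{eq:chernoff}
\int e^{(1-\varepsilon)I}dQ\le2/\varepsilon\quad(0<\varepsilon<1),\qquad \int I\,dQ\le2 .
\end{equation}

The half-deviance $D(y,x)=I(y)-h(x,y)$ has the representation \citep[see][]{Ehm2016}
\[
D(y,x)=\int_U\big\{(y-u)_+1(x<u)+(u-y)_+1(x>u)\big\}\,d\theta(u).
\]
In particular,
\begin{equation}\label{eq:unimodal}
h(x,y)\le h(s,y)\quad\mbox{whenever $s$ lies between $x$ and $y$.}
\end{equation}
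For a compact interval $J\subset U$ containing $m$, let $D_J$ be the same integral over $J$, and let $I_J=D_J(\cdot,m)$. Then $I_J$ is Lipschitz, and $D_J(y,x)=I_J(y)-h(x^J,y)$, where $x^J$ is the point of $J$ nearest to $x$. Suppose that $Y\sim\pi$, that $X=E(Y\mid\mathcal G)\sim\nu$, and that $M\in U$ is $\mathcal G$-measurable. Conditioning on $\mathcal G$, and integrating (\ref{eq:S}) against $d\theta$, give
\begin{equation}\label{eq:pyth}
ED_J(Y,M)=\pi I_J-\nu I_J+ED_J(X,M),\qquad \nu I_J\le\rho\,\pi I_J .
\end{equation}
If $\pi I<\infty$, these also hold without the subscript $J$, by monotone convergence.

\subsection{Regularity conditions}\label{app:cond}

The response $Y_t$ is nondegenerate and $\F_t$-measurable. The function $\mu_t(\cdot)$ and the variable $c_t$ below are $\F_{t-1}$-measurable. The constant $\delta>0$ is arbitrary.

\begin{itemize}
\item[C1.] The parameter space $B\subset\R^q$ is compact, and $|\mu_t(\beta)-\mu_t(\beta')|\le L_t\|\beta-\beta'\|$. The sequence $(Y_t,\mu_t(\cdot),L_t,c_t)_{t\in\Z}$ is stationary and ergodic, with $EL_t^\delta<\infty$ and $E|Y_t|\log(1+|Y_t|)<\infty$.
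\item[C2.] For all $x$ and $s>0$, $P(Y_t\notin\Z,\ |Y_t-x|\le s\mid\F_{t-1})\le c_ts^\delta$, where $E\log(1+c_t)<\infty$.
\item[C3.] For every $u\in U$, $E(Y_t-u)_+>E(\mu_t-u)_+$.
\item[C4.] There are $x_-,x_+\in U$ and $a_j\ge0$, with $a=\sum_ja_j<1$ and $\sum_jja_j<\infty$, such that
\[
x_--\sum_{j\ge1}a_j(x_--Y_{t-j})_+\ \le\ \mu_t\ \le\ x_++\sum_{j\ge1}a_j(Y_{t-j}-x_+)_+ .
\]
\item[C5.] If $\mu_t(\beta)$, truncated to $[u_-,u_+]$, equals $\mu_t$ almost surely, then $\beta=\beta^*$.
\end{itemize}
Theorem \ref{thm:clt} also uses the following.
\begin{itemize}
\item[C6.] The point $\beta^*$ is interior to $B$. On a neighbourhood of it, $\mu_t(\beta)$ lies in a fixed compact interval $J_0\subset U$ and has two continuous derivatives, bounded by a constant. The matrix $E\dot\mu_t\dot\mu_t^T$ is nonsingular.
\item[C7.] The conditional variance is bounded, and $E|Y_t|^r<\infty$ for some $r>2$. For some $C,\gamma>0$, with probability tending to one, every interval of length $s\ge n^{-\delta}$ contains at most $Cns^\gamma$ of $\mu_1,\ldots,\mu_n$.
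\end{itemize}

\begin{remark}
Condition C2 is void for counts. Condition C3 says that, with positive probability, the conditional law puts mass on both sides of $u$. It holds if the conditional laws share a common support. Condition C4 concerns only the true mean. It holds if $\mu_t$ stays in a compact subset of $U$. If $U=(0,\infty)$, it holds when $0<c\le\mu_t\le C+\sum_ja_jY_{t-j}$. This covers both models of Example \ref{ex:count}, the second by the inequality of arithmetic and geometric means. The last part of C7 holds if $\nu$ has a H\"older distribution function and the empirical distribution function of the $\mu_t$ converges uniformly at some polynomial rate.
\end{remark}

\subsection{Proofs of Proposition \ref{prop:match} and Theorem \ref{thm:marg}}

Assume (\ref{eq:S}). Let $H$ be the infimum of $\KL(\Gamma\,|\,\nu\otimes\pi)$ over martingale couplings $\Gamma$ of $\nu$ and $\pi$. For Lipschitz $g$ with $\pi e^g<\infty$, let $I_g$ be the Cram\'er transform of $e^g\pi$, and put $\Phi(g)=\pi g+\nu I_g$. Normalizing $e^g\pi$ does not change $\Phi(g)$.

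\begin{lemma}\label{lem:dual}
We have $H=\sup_g\Phi(g)<\infty$, and $H$ is attained by some $\Gamma=\nu(dx)\Gamma_x(dy)$. If $(e^g\pi,I)$ is admissible and $g,I\in L^1(\pi)$, then
\begin{equation}\label{eq:gap}
\pi g+\nu I=H-\int\KL\big(\Gamma_x\,\big|\,e^{g+h(x,\cdot)}\pi\big)\,\nu(dx)\le H .
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1-\rho$. For normalized $e^g\pi$, Jensen's inequality and (\ref{eq:chernoff}) give $\pi g+(1-\varepsilon)\pi I_g\le\log(2/\varepsilon)$. Hence $\pi I_g<\infty$ and
\begin{equation}\label{eq:coercive}
\Phi(g)\le\log(2/\varepsilon)-(1-\varepsilon-\rho)\,\pi I_g .
\end{equation}
As in \citet[Lemma 3.3]{NW2024}, the minimax theorem on the compact convex set of all couplings of $\nu$ and $\pi$ gives
\[
H=\sup_{\vartheta\in C_b(\R)}\ \min_{\Gamma}\Big\{\KL(\Gamma\,|\,\nu\otimes\pi)-\int\vartheta(x)(y-x)\,d\Gamma\Big\}.
\]
We use the existence of Schr\"odinger potentials for a cost bounded by $C(|x|+|y|)$ \citep[Theorem 4.2]{Nutz2022}. It states that the inner minimum equals $\nu f+\pi g$ for integrable $f$ and $g$ such that $e^{f(x)+g(y)+\vartheta(x)(y-x)}$ is the density of a coupling. The second marginal constraint reads $g(y)=-\log\int e^{f(x)+\vartheta(x)(y-x)}\nu(dx)$, so $g$ has a Lipschitz version. The first gives $f\le I_g$. Adding a linear function to $g$ makes $\pi e^g$ finite. Thus $H\le\sup\Phi<\infty$. The infimum is attained by compactness and lower semicontinuity.

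For (\ref{eq:gap}), note that $g+h=g+I-D$ is $\Gamma$-integrable, with integral $\pi g+\nu I$ by (\ref{eq:pyth}). Relative entropy with respect to a sub-probability measure is nonnegative. In particular $\sup\Phi\le H$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:match}]
Take normalized $F^k=e^{g_k}\pi$ with $\Phi(g_k)\to H$. By (\ref{eq:gap}) and Pinsker's inequality, along a subsequence $F_x^k\to\Gamma_x$ in total variation for $\nu$-almost every $x$. By (\ref{eq:coercive}), $\pi I_{g_k}$ is bounded. Convexity then bounds $I_{g_k}$ and its derivative on compact subsets of $U$. So $F^k_{x'}$ is a tilt of $F^k_x$ with bounded coefficients, and in the limit $\Gamma_{x'}$ is a tilt of $\Gamma_x$. This gives a matching family with $F_x^*=\Gamma_x$.

Let $F$ generate any matching family. It is equivalent to $\pi$, so after normalization $F=e^g\pi$. Put $\Gamma'=\nu(dx)F_x(dy)$. Applying (\ref{eq:chernoff}) with centre $x$ in place of $m$ gives $\int D(y,x)F_x(dy)\le2$. By (\ref{eq:pyth}),
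\begin{equation}\label{eq:Ibound}
\pi I\le2/(1-\rho).
\end{equation}
Also $g^+\le e^g$ and $g\ge(g+h)-I$. The log-density $g+h$ of $\Gamma'$ has $\Gamma'$-integrable negative part, so $g\in L^1(\pi)$. Therefore $H\le\KL(\Gamma'\,|\,\nu\otimes\pi)=\pi g+\nu I$, and (\ref{eq:gap}) gives $F_x=\Gamma_x$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:marg}]
Let $\mathcal P$ be the set of laws of sequences $\mathbf y=(y_1,y_2,\ldots)$ all of whose coordinates have law $\pi$. It is convex and weakly compact. For $P\in\mathcal P$, let $\nu_P$ be the law of $\mu(\mathbf y)=m+\sum_ja_j(y_j-m)$, and put $\rho=\sum_j(a_j^++a_j^-/c)$. Then $\mu(\mathbf y)$ is a convex combination of $m$, with weight $1-\rho$, and of variables smaller than $\pi$ in convex order. By Jensen's inequality $\nu_P$ satisfies (\ref{eq:S}). Let $F^P$ generate the matching family. Define $TP$ as the law of $(y_0,y_1,\ldots)$, where $\mathbf y\sim P$ and $y_0\mid\mathbf y\sim F^P_{\mu(\mathbf y)}$. Matching means that $TP\in\mathcal P$.

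We show that $T$ is continuous. Let $P_k\to P$. The tails of the series defining $\mu$ are small in $L^1$ uniformly over $\mathcal P$, so the laws of $(\mathbf y,\mu(\mathbf y))$ converge. By (\ref{eq:W1}) the maps $x\mapsto F_x^{P_k}$ are equicontinuous, and $W_1(F_m^{P_k},\pi)\le\int|x-m|\,d\nu_{P_k}$ is bounded. Along a subsequence, therefore, $F_x^{P_k}\to G_x$ weakly and locally uniformly on $U$. By (\ref{eq:Ibound}) the tilting coefficients are locally bounded, so every $G_x$ is a tilt of $G_m$. The law $\nu_P(dx)G_x(dy)$ is a limit of martingale couplings with second marginal $\pi$. These are uniformly integrable, so the limit is a martingale coupling of $\nu_P$ and $\pi$. Uniqueness gives $G_x=F_x^P$ for $\nu_P$-almost every $x$. Hence $TP_k\to TP$.

By the Schauder--Tychonoff theorem, $T$ has a fixed point. It is shift invariant and extends to a two-sided stationary process with the stated conditional laws.

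For ergodicity we use the monotone coupling of \citet{DL2016}. By the randomized probability integral transform, $Y_t=F_{\mu_t}^{-1}(\omega_t)$ with $\omega_t$ uniform and independent of the past. Run the same recursion with the same $\omega_t$, starting from $Y_t'=m$ for $t\le0$. Its means stay in $U$. By (\ref{eq:W1}), $d_t=E|Y_t-Y_t'|$ satisfies $d_t\le\sum_j|a_j|d_{t-j}$ for $t\ge1$. Since $\sum_j|a_j|<1$, the sequence $d_t$ is bounded and tends to zero. Moving the starting time to $-\infty$ shows that $Y_t$ is a fixed measurable function of $(\omega_t,\omega_{t-1},\ldots)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}

For $u\ge x_+$, condition C4 implies
\begin{equation}\label{eq:drift}
\mu_t\le u-(1-a)(u-x_+)+\sum_{j\ge1}a_j(Y_{t-j}-u)_+ .
\end{equation}
So $E(\mu_t-u)_+\le aE(Y_t-u)_+$ for $u\ge x_+$, and similarly on the left. On the remaining compact interval, C3 and continuity give (\ref{eq:S}) for some $\rho<1$. Condition C4 also gives $\mu_t\in U$.

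For weights $p$, let $k_x(t)$ be the mass assigned to index $t$ by the tilt with mean $x$. Extend this by continuity to $x=\min_tY_t$ and $x=\max_tY_t$. Put
\[
\lambda_t=\log\{n\,k_{\mu_t(\beta)}(t)\},\qquad
\ell_n(\beta,p)=\frac1n\sum_{t=1}^n\lambda_t=\frac{l(\beta,p)}n+\log n .
\]
Call an array $z_{nt}\ge0$ \emph{uniformly integrable} if $\limsup_nn^{-1}\sum_t(z_{nt}-K)_+\to0$ as $K\to\infty$. Let $\pi_n$ be the empirical law of the responses. The first lemma bounds the likelihood from below. The second shows that overfitting a small fraction of the data gains little.

\begin{lemma}\label{lem:lower}
Almost surely, $\liminf_n\sup_p\ell_n(\beta^*,p)\ge H$.
\end{lemma}

\begin{proof}
Let $I_n^0$ be the Cram\'er transform of $\pi_n$, and $\theta_n^0$ its derivative. For large $n$ both are uniformly bounded on compact subsets of $U$. We first show that all $\mu_t$, $t\le n$, eventually lie inside the sample range, and that for some $c>0$
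\begin{equation}\label{eq:exptilt}
\limsup_n\frac1n\sum_{t=1}^n\exp\{c|\theta_n^0(\mu_t)|\}<\infty .
\end{equation}
We may assume $a>0$. Fix $u<u'$ in $U$, both larger than $m$ and $x_+$. The presample terms $\sum_{j\ge t}a_j(Y_{t-j}-u)_+$ have summable expectations, so they tend to zero almost surely. By (\ref{eq:drift}), for all $t$ beyond some $t_0$,
\[
z_t:=u+(\mu_t-u)_+/a\ \le\ u+\sum_{j<t}(a_j/a)(Y_{t-j}-u)_+ .
\]
The right side is a convex combination of $u$ and the values $Y_s\vee u$, $1\le s<t$. Hence $\mu_t<\max_{s\le n}Y_s$ for all $t\le n$ when $n$ is large. The function $\psi=\exp(I_n^0/2)$ is convex, and for large $n$ it is increasing to the right of $u$. By (\ref{eq:chernoff}), centred at the sample mean, $\pi_n\psi\le4$. Thus
\[
n^{-1}\sum_{t_0<t\le n}\psi(z_t)\le4+2\psi(u)\le C .
\]
If $\mu_t\ge u'$, convexity gives $\theta_n^0(\mu_t)(z_t-\mu_t)\le I_n^0(z_t)$, while $z_t-\mu_t\ge(1/a-1)(u'-u)$. The left tail is symmetric, and the remaining $\mu_t$ lie in a compact subset of $U$. This proves (\ref{eq:exptilt}). Since $xy\le e^x+y\log(1+y)$ for $x,y\ge0$, and $E|e_t|\log(1+|e_t|)<\infty$, the array $|\theta_n^0(\mu_t)e_t|$ is uniformly integrable.

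Now fix $g$ with Lipschitz constant $L$ and $\pi e^g<\infty$, and take $p_t\propto e^{g(Y_t)}$. Let $I_n$ and $\theta_n$ belong to $e^g\pi_n$. Then
\[
\ell_n(\beta^*,p)=\pi_ng+\frac1n\sum_tI_n(\mu_t)+\frac1n\sum_t\theta_n(\mu_t)e_t .
\]
The first term tends to $\pi g$. For the second, restrict the supremum defining $I_n$ to finitely many $\theta$ and apply the ergodic theorem. Enlarging this finite set shows that the lower limit is at least $\nu I_g$.

For the third term, likelihood ratio ordering gives $|\theta_n-\theta_n^0|\le L$. So the terms with $\mu_t$ outside a large compact interval $J\subset U$ contribute arbitrarily little. On $J$ the functions $\theta_n$ are monotone and uniformly bounded. The Glivenko--Cantelli theorem, applied with weights $e_t^+$ and $e_t^-$, gives $\sup_s|n^{-1}\sum_te_t1(\mu_t\le s)|\to0$. Integrating by parts shows that the third term tends to zero. Finally let $g$ run through a maximizing sequence for $\Phi$.
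\end{proof}

\begin{lemma}\label{lem:ui}
Almost surely, $\displaystyle\lim_{K\to\infty}\limsup_n\,\sup_{\beta,p}\frac1n\sum_{t=1}^n(\lambda_t-K)_+=0$, where the supremum is over $l(\beta,p)>-\infty$.
\end{lemma}

\begin{proof}
Put $\xi_t(\beta)=1(Y_t\notin\Z)\log^+\big[1/\max\{|Y_t-\mu_t(\beta)|,1/n\}\big]$. Define
\[
\bar k(t)=\frac16\sum_{j\ge0}\ \sum_{s\in2^{-j}\Z}\frac{k_s(t)}{4^j(1+|s|)^2},
\]
where $s$ is restricted to the closed sample range. The coefficients sum to at most one, so $\sum_t\bar k(t)\le1$. We claim that
\begin{equation}\label{eq:envelope}
\lambda_t\le\log^+\{n\bar k(t)\}+2\log(2+|Y_t|)+2\xi_t(\beta)+\log24 .
\end{equation}
If $\xi_t=\log n$, this follows from $\lambda_t\le\log n$. Otherwise there is $s\in2^{-j}\Z$ between $\mu_t(\beta)$ and $Y_t$, with $|s-Y_t|\le1$ and $2^j\le2e^{\xi_t}$. For integer $Y_t$ we take $s=Y_t$ and $j=0$. By (\ref{eq:unimodal}), $k_{\mu_t(\beta)}(t)\le k_s(t)$, which gives (\ref{eq:envelope}).

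The first term in (\ref{eq:envelope}) is uniformly integrable, uniformly in $p$, because $(\log z-K)_+\le ze^{-K}$. The second is uniformly integrable by the ergodic theorem. For the third, $\max_{t\le n}L_t\le n^{1/\delta}$ eventually. Take a net in $B$ of mesh $n^{-1-1/\delta}$ and polynomial size. Each $\beta$ then has a net point $\beta'$ with $\xi_t(\beta)\le\xi_t(\beta')+\log2$ for all $t\le n$. By C2,
\[
E\big[\exp\{\tfrac\delta2(\xi_t(\beta')-K)_+\}\mid\F_{t-1}\big]\le1+c_te^{-\delta K}.
\]
Apply Markov's inequality to the associated supermartingale, followed by a union bound and the Borel--Cantelli lemma. Almost surely, uniformly over the net,
\[
\frac\delta2\sum_t(\xi_t(\beta')-K)_+\le\sum_t\log(1+c_te^{-\delta K})+O(\log n).
\]
Divide by $n$, and let $n\to\infty$ and then $K\to\infty$ through the integers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Work on the event of probability one on which both lemmas hold and the empirical law of $(\mu_t(\cdot),Y_t)$ converges weakly in $C(B)\times\R$. It suffices to show that every subsequence has a further subsequence along which the conclusions hold. So assume $\hat\beta\to\beta$, and write
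\[
M_t=\mu_t(\hat\beta),\qquad (M,X,Y)=(\mu_0(\beta),\mu_0,Y_0).
\]
The empirical law of $(M_t,Y_t)$ tends to the law of $(M,Y)$, and so $M\in\bar U$. Evaluate $\lambda_t$ at $(\hat\beta,\hat p)$. By the lemmas, $\liminf\ell_n(\hat\beta,\hat p)\ge H\ge0$ and $n^{-1}\sum_t|\lambda_t|\le C_0$ for some $C_0$.

\smallskip
\emph{Step 1: the fitted variance stays away from zero.}
Suppose that $P(M\le u,\ Y>u+2d)>\alpha>0$ for some $d>0$. For each $\eta\in(0,d)$ and large $n$, at least $\alpha n$ indices have $M_t<u+\eta$ and $Y_t>u+2d$. By Jensen's inequality, their masses $k_{M_t}(t)$ sum to at least $c=\alpha e^{-C_0/\alpha}$. By (\ref{eq:unimodal}),
\begin{equation}\label{eq:straddle}
\hat F_{u+\eta}\{(u+2d,\infty)\}\ge c\quad\mbox{for large }n,
\end{equation}
where $c$ does not depend on $\eta$.

Suppose that $P(M=y_-)>0$. Since $X>y_-$, the bound (\ref{eq:straddle}) applies with $u=y_-$ for some $d$. Taking means gives $\eta\ge2dc$ for all small $\eta$, which is impossible. The same argument applies at $y_+$. Hence $M\in U$ almost surely.

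Now fix $u\in U$. At least one of $P(M\le u<Y)$ and $P(M\ge u>Y)$ is positive. Otherwise
\[
E(Y-u)_+=E(Y-u)1(M>u)=E(X-u)1(M>u)\le E(X-u)_+,
\]
contrary to C3. By symmetry suppose it is the first. Take $\eta\le cd/4$ with $[u-\eta,u+\eta]\subset U$. By (\ref{eq:straddle}) and (\ref{eq:W1}), $\int(y-u-d)_+\hat F_x(dy)\ge cd/2$ for $|x-u|\le\eta$. So $\hat V(x)\ge(cd/2)^2$ there. It follows that
\begin{equation}\label{eq:wbound}
\limsup_n\ \sup_{x\in J}1/\hat V(x)<\infty\quad\mbox{for every compact }J\subset U .
\end{equation}

Normalize $\hat F$, which does not change the likelihood, and let $\theta_n$ and $h_n$ belong to it. By (\ref{eq:wbound}), along a subsequence $\theta_n\to\theta$ locally uniformly on $U$ and $\hat F\to Q$ vaguely. Put $I(x)=\int_m^x\theta$. Then $h_n\to h$ locally uniformly, and $\hat F_x\to Q_x$ vaguely and locally uniformly in $x$. Thus $(Q,I)$ is admissible. Let $e^g$ be the density with respect to $\pi$ of the absolutely continuous part of $Q$. Note that $g^+\in L^1(\pi)$, and put $\Lambda=g(Y)+h(M,Y)$.

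\smallskip
\emph{Step 2: semicontinuity.}
Let $\chi:U\times\R\to[0,1]$ be continuous with compact support, and abbreviate $\chi(M,Y)$ to $\chi$. We claim that
\begin{equation}\label{eq:usc}
\limsup_n\frac1n\sum_t\chi(M_t,Y_t)\lambda_t\le E(\chi\Lambda)+1-E\chi .
\end{equation}
We have $\lambda_t=\log(n\hat p_t)+h_n(M_t,Y_t)$. For bounded continuous $\phi$,
\[
\log(n\hat p_t)\le n\hat p_te^{-\phi(Y_t)}-1+\phi(Y_t).
\]
So the left side of (\ref{eq:usc}) is at most $E[\chi\{\phi(Y)+h(M,Y)-1\}]+\int e^{-\phi}dQ$. This bound extends to bounded measurable $\phi$ by approximation in $L^1(\pi+Q)$. Let $\phi$ be $g$ truncated to $[-N,N]$, except that $\phi=N$ on a $\pi$-null set carrying the singular part of $Q$. Then $\int e^{-\phi}dQ\le1+e^{-N}$. Letting $N\to\infty$ proves (\ref{eq:usc}).

The left side of (\ref{eq:usc}) is at least $-C_0$. Hence $\Lambda$ is integrable over compact subsets of $U\times\R$. Letting $\chi$ approximate the indicator of $\{\Lambda<0\}$ within such a set gives $E\Lambda^-\le C_0+1$.

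\smallskip
\emph{Step 3: integrability of the limit.}
For every compact interval $J\subset U$ containing $m$,
\[
D_J(Y,M)\le\Lambda^-+\{g(Y)+I_J(Y)\}^+ .
\]
Indeed, the left side is zero if $M$ and $Y$ lie beyond the same end of $J$. Otherwise $h(M,Y)\le h(M^J,Y)$ by (\ref{eq:unimodal}). Next, $(g+I_J)^+\le\varepsilon I_J+e^{g+(1-\varepsilon)I}$. Taking expectations and using (\ref{eq:chernoff}) and (\ref{eq:pyth}),
\[
(1-\rho)\,\pi I_J\le ED_J(Y,M)\le C_0+1+\varepsilon\,\pi I_J+2/\varepsilon .
\]
Choose $\varepsilon<1-\rho$ and let $J$ increase to $U$. This gives $\pi I<\infty$. Since $\Lambda\le g(Y)+I(Y)$, both $\Lambda$ and $g(Y)$ are integrable.

Now let $\chi$ increase to one in (\ref{eq:usc}), and use Lemma \ref{lem:ui} to bound $n^{-1}\sum_t\{1-\chi(M_t,Y_t)\}\lambda_t$ from above. With (\ref{eq:pyth}) and (\ref{eq:gap}), we obtain
\[
H\le E\Lambda=\pi g+\nu I-ED(X,M)
=H-\int\KL\big(F_x^*\,\big|\,e^{g+h(x,\cdot)}\pi\big)\nu(dx)-ED(X,M).
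\]
Both subtracted terms must vanish. The measure $Q_x$ dominates $e^{g+h(x,\cdot)}\pi$ and has mass at most one, so $Q_x=F_x^*$ for $\nu$-almost every $x$. Also $\theta(M)=\theta(X)$ almost surely. Note that $\theta(x)=\theta(x')$ implies $Q_x=Q_{x'}$.

\smallskip
\emph{Step 4: identification.}
Call $x$ \emph{good} if $Q_x$ is a probability measure with mean $x$. Then $\nu$-almost every point is good, and $\theta$ takes different values at different good points.

The positive parts of $\hat F_x$ are uniformly integrable if $y_+<\infty$. They are also uniformly integrable if $\theta(x')>\theta(x)$ for some $x'$, because $\int e^{\{\theta_n(x')-\theta_n(x)\}y}\hat F_x(dy)$ is then bounded. Applying Fatou's lemma to the negative parts, we conclude:
\begin{quote}
if $Q_x$ has mass one and mean less than $x$, then $y_+=\infty$ and $\theta$ is constant on $[x,\infty)$.
\end{quote}
The mirror statement holds on the left.

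Suppose $M>X$. Then $Q_M=Q_X$ has mean $X<M$, so $y_+=\infty$ and $\theta$ is constant on $[X,\infty)$. No good point can exceed $X$, and therefore $X=u_+$. Similarly $M<X$ forces $X=u_-$. Thus $M$ truncated to $[u_-,u_+]$ equals $X$ almost surely. Condition C5 gives $\beta=\beta^*$, which is (i).

Let $x\in U^*$, and suppose $y_+=\infty$. There is a good point $x_2>x$, and we claim that $\theta(x_2)>\theta(x)$. If not, $Q_x$ has mean $x_2>x$, so $y_-=-\infty$ and $\theta$ is constant on $(-\infty,x_2]$. As $x>u_-$, this interval contains a second good point, a contradiction. So the positive parts of $\hat F_x$ are uniformly integrable, and by symmetry so are the negative parts. Hence every $x\in U^*$ is good. As $Q_x$ is a tilt of $F^*$, it equals $F_x^*$. In particular $\theta$ is strictly increasing on $U^*$. This gives two-sided exponential moments of $\hat F_x$ that are bounded locally uniformly on $U^*$, and (ii) follows.

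Finally, for continuous $\phi$ with compact support, $n^{-1}\sum_t\hat F_{M_t}\phi\to E(Q_X\phi)=\pi\phi$. This is (iii).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:clt} and Remark \ref{rem:sat}}

Write $\hat w=1/\hat V$ and $w^*=1/V^*$. For large $n$ the interval $J_0$ lies inside the sample range. Since $\partial h_n(u,y)/\partial u=(y-u)\hat w(u)$,
\begin{equation}\label{eq:ql}
l(\beta,\hat p)-l(\beta^*,\hat p)=N_n(\beta,\hat w)-\sum_t\int_{\mu_t}^{\mu_t(\beta)}(u-\mu_t)\hat w(u)\,du,
\end{equation}
where $N_n(\beta,f)=\sum_te_t\int_{\mu_t}^{\mu_t(\beta)}f(u)\,du$.

Let $\kappa_j$ be the cumulants of $\hat F_x$. Then $\hat w'=-\kappa_3/\kappa_2^3$, so Theorem \ref{thm:cons}(ii) shows that $\hat w\to w^*$ in $C^1$ on compact subsets of $U^*$. For unbounded responses this gives no control near the extreme values of $\mu_t$. There we use the fact that
\begin{equation}\label{eq:BV}
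\mbox{the supremum and total variation of $\hat w$ on $J_0$ are almost surely $O(1)$.}
\end{equation}
The supremum is bounded by (\ref{eq:wbound}). Pearson's inequality between skewness and kurtosis gives $\hat V''=\kappa_4/\kappa_2^2-\kappa_3^2/\kappa_2^3\ge-2$. So $\hat V(x)+x^2$ is convex, and $J_0$ splits into two intervals on each of which it is monotone. On each of these, $\hat w'=-\hat V'\hat w^2$ is bounded on one side. Together with the bound on $\hat w$, this proves (\ref{eq:BV}).

Under the conditions of Theorem \ref{thm:clt} we have $\nu(U^*)=1$, since C7 excludes atoms. Also $w^*$ is positive and bounded on $J_0\cap U^*$. So $A$ and $\Sigma$ are finite, and $A$ is nonsingular. By the martingale central limit theorem,
\[
S_n=n^{-1/2}\sum_tw^*(\mu_t)e_t\dot\mu_t\to N(0,\Sigma).
\]

\begin{lemma}\label{lem:quad}
Write $\Delta=\sqrt n(\beta-\beta^*)$. For every random sequence $\beta\to\beta^*$ in probability,
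\[
l(\beta,\hat p)-l(\beta^*,\hat p)=\Delta^TS_n-\tfrac12\Delta^TA\Delta+o_P(1+\|\Delta\|^2).
\]
\end{lemma}

\begin{proof}
The last sum in (\ref{eq:ql}) is $\frac12\Delta^TA\Delta+o_P(\|\Delta\|^2)$. This follows from the ergodic theorem, because $\hat w$ is bounded and converges locally uniformly on $U^*$.

Let $0\le\zeta\le1$ be smooth and unimodal, with compact support in $U^*$, and equal to one on a large compact interval. Then $\zeta\hat w\to\zeta w^*$ in $C^1(J_0)$. Expand $N_n(\beta,\zeta\hat w)$ to second order in $\beta$. The second-order term is $o_P(\|\Delta\|^2)$ by the uniform ergodic theorem and $E(e_t\mid\F_{t-1})=0$. For the first-order term we use the marked empirical process \citep{KS1999}
\[
R_n(s)=n^{-1/2}\sum_te_t\dot\mu_t1(\mu_t>s),
\]
which satisfies $E\|R_n(s)\|^2\le C$. For $f\in C^1(J_0)$,
\[
n^{-1/2}\sum_te_t\dot\mu_tf(\mu_t)=f(\min J_0)R_n(-\infty)+\int_{J_0}R_n(s)f'(s)\,ds .
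\]
With $f=\zeta(\hat w-w^*)$ this is $o_P(1)$. Hence
\[
N_n(\beta,\zeta\hat w)=\Delta^Tn^{-1/2}\sum_t(\zeta w^*)(\mu_t)e_t\dot\mu_t+o_P(1+\|\Delta\|^2).
\]
As $\zeta$ increases to one, the coefficient of $\Delta$ approaches $S_n$ in $L^2$, uniformly in $n$.

It remains to treat $v=(1-\zeta)\hat w$. At an end where the response is bounded, we can choose $\zeta$ so that $v$ vanishes at that end of $J_0$. So assume C7 and $y_+=\infty$; the other end is symmetric. Choose $\zeta=1$ up to $s_0=u_+-2^{-k_0}$. The part of $v$ above $s_0$ contributes $\int_{s_0}^{\max J_0}Z_n(\beta,s)\,dv(s)$, where
\[
Z_n(\beta,s)=\sum_te_t\{(\mu_t(\beta)-s)_+-(\mu_t-s)_+\}.
\]
By (\ref{eq:BV}), it suffices to show that $\sup_{s\ge s_0}|Z_n(\beta,s)|/(1+\|\Delta\|^2)$ is small in probability when first $k_0$ and then $n$ are large.

Choose $0<\alpha<1/2$ with $(r-1)(1/2-\alpha)>1/2$. Truncate $e_t$ at $\pm n^{1/2-\alpha}$ and recentre it conditionally, obtaining $\tilde e_t$. Then $n^{-1/2}\sum_t|e_t-\tilde e_t|=o_P(1)$, so we may replace $e_t$ by $\tilde e_t$ in $Z_n$ and $R_n$. For predictable $f_t$ with $|f_t|\le b$, the inequality of \citet{Freedman1975} gives
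\begin{equation}\label{eq:freedman}
P\Big\{\Big|n^{-1/2}\sum_t\tilde e_tf_t\Big|>C(\sigma\sqrt z+bzn^{-\alpha}),\ \ \frac1n\sum_tf_t^2\le\sigma^2\Big\}\le2e^{-z}.
\end{equation}
Apply this on a net of mesh $n^{-2}$ in $(\beta,s)$, with $z$ a large multiple of $\log n$. The error in passing to the net is $o_P(1)$. So with probability tending to one, uniformly in $\beta$ and $s\in J_0$,
\begin{equation}\label{eq:crude}
|Z_n(\beta,s)|\le C\|\Delta\|\sqrt{\log n}+1 .
\end{equation}
This is enough when $\|\Delta\|\ge\log n$.

Suppose $\|\Delta\|<\log n$. We may assume $\delta<1/2$. Let $K_n$ be the largest integer with $2^{-K_n}\ge n^{-\delta}$, and let $s'$ be the largest point of $u_++2^{-K_n}\Z$ not exceeding $s$. Put
\[
f_t=\sqrt n\{(\mu_t(\beta)-s)_+-(\mu_t-s)_+\}-\Delta^T\dot\mu_t1(\mu_t>s').
\]
Then $|f_t|\le C\log n$, and $|f_t|\le Cn^{-1/2}\log^2n$ unless $|\mu_t-s|\le Cn^{-\delta}$. By C7, the mean square of the $f_t$ is at most a negative power of $n$. The same net argument, applied within each grid cell, gives $Z_n(\beta,s)=\Delta^TR_n(s')+o_P(1)$ uniformly.

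Finally, $R_n$ vanishes on $[u_+,\infty)$. For $s_0\le s'<u_+$, write $R_n(s')$ as a sum of at most one increment over a dyadic interval of each length $2^{-k}$, $k_0\le k\le K_n$. There are at most $2^k$ such intervals at level $k$. Apply (\ref{eq:freedman}) to each coordinate of each increment, with $\sigma^2=C2^{-k\gamma}$ and $z=k$. Outside an event of probability at most $C\sum_{k\ge k_0}2^ke^{-k}+o(1)$,
\[
\max_{s'\ge s_0}\|R_n(s')\|\le C\sum_{k\ge k_0}2^{-k\gamma/2}\sqrt k+CK_n^2n^{-\alpha}.
\]
Both series tend to zero as $k_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Use Lemma \ref{lem:quad} to compare $\hat\beta$ first with $\beta^*$ and then with $\beta^*+n^{-1/2}A^{-1}S_n$. The first comparison gives $\sqrt n(\hat\beta-\beta^*)=O_P(1)$. The second gives $\sqrt n(\hat\beta-\beta^*)=A^{-1}S_n+o_P(1)$.

Let $(\tilde\beta,\tilde p)$ maximize $l$ to within $o(1)$ subject to $\beta_k=\beta_k^*$. Theorem \ref{thm:cons} applies to this smaller parameter space, with the same $F^*$. So Lemma \ref{lem:quad} also holds for $\tilde p$, and $\sqrt n(\tilde\beta-\beta^*)$ is within $o_P(1)$ of the constrained maximizer of the same quadratic. Now
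\[
l(\hat\beta,\tilde p)-l(\tilde\beta,\tilde p)-o(1)\le\tfrac12LRT\le l(\hat\beta,\hat p)-l(\tilde\beta,\hat p)+o(1).
\]
Both bounds equal $\frac12(A^{-1}S_n)_k^2/(A^{-1})_{kk}+o_P(1)$, which gives the limit $\tau\chi_1^2$. Consistency of $\hat A$ and $\hat\Sigma$ follows from the ergodic theorem, the bound (\ref{eq:wbound}), and the locally uniform convergence of $\hat w$ on $U^*$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:sat}]
Let $J_0\subset U$ be a compact interval containing all the means, so that C4 holds. The proofs of (\ref{eq:wbound}) and (\ref{eq:BV}) did not use C5. The truncation and the bound (\ref{eq:crude}) need only the moment and Lipschitz conditions, which now hold on all of $B$. Writing
\[
N_n(\beta,\hat w)=\hat w(\min J_0)Z_n(\beta,\min J_0)+\int_{J_0}Z_n(\beta,s)\,d\hat w(s)
\]
gives $\sup_\beta|N_n(\beta,\hat w)|=O_P(\sqrt{n\log n})$. Also $\hat V$ is at most the squared sample range, which is $O_P(n^{2/r})$. The left side of (\ref{eq:ql}) at $\hat\beta$ is at least $-o(1)$. Therefore
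\[
\frac1n\sum_t\{\mu_t(\hat\beta)-\mu_t\}^2=O_P\big(n^{2/r-1/2}\sqrt{\log n}\big)=o_P(1).
\]
The uniform ergodic theorem and identifiability give $\hat\beta\to\beta^*$ in probability.
\end{proof}

\end{document}
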